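# A Short Proof of Community Detection for Gossip Dynamics with Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, He, Fang, and Johansson gave an online algorithm that learns a two-community gossip model from one trajectory. Their main theorem says that, almost surely, the estimated communities are correct after a finite time and the estimated communication probabilities converge to the true ones. We give a short, self-contained proof for the same algorithm under the same assumptions. A telescoping sum shows that the time averages of the states satisfy an approximate balance equation. Summing over each community reduces it to one scalar equation, whose solution gives both the separation of the communities and the limiting gain of the estimator. No stationary distribution, spectral estimate, matrix inverse, or stochastic approximation theorem is used.

## I. INTRODUCTION

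Community detection usually starts from an observed graph. In opinion dynamics the graph is often hidden, and the groups must be inferred from the states of the agents. Xing, He, Fang, and Johansson [1] studied this problem for gossip dynamics with stubborn agents and two communities. Their algorithm thresholds time averages to label the agents and runs a scalar recursion to estimate the communication probabilities. Its convergence is the main result [1, Theorem 5], stated there without proof.

The closest earlier work is the journal version [2], which proves the result for a slightly modified model and algorithm. That proof shows that the mean update matrix $\bar A$ is Schur stable, and uses results on Markov chains and stochastic approximation to obtain a stationary distribution and the limit of the time averages. It then computes $(I-\bar A)^{-1}$ explicitly and compares the resulting formulas for the two communities [2, Corollary 1, Theorem 1, Propositions 1–3]. The analysis of the algorithm rests on these results [2, Theorem 2].

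The long-run behavior of such processes has also been studied in greater generality. Expected stationary opinions in the presence of stubborn agents were described in [3], and an ergodic theorem for random affine dynamics was proved in [4]. Concentration and community recovery over random graphs are treated in [5], [6].

The present proof differs from that of [2] in two respects.

1. It never studies the limiting law of the process. Its only probabilistic ingredient is the law of large numbers for bounded uncorrelated variables, whose short proof is included.

2. It replaces the stability analysis and the matrix inversion by one equation for the difference of two community means. The point is to take these means over whole communities, stubborn agents included. This equation shows at once that the time averages converge, that their two limits differ, and that the gain of the estimator stays away from zero.

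The theorem and the algorithm belong to [1], and the general devices used here are classical. Combining a telescoping sum with a martingale law of large numbers goes back at least to Breiman [7]. The argument along squares is Rajchman's; see [8, Section 5.1]. The final recursive inequality is standard; see [9, Section 2.2]. Our comparison is based on the main text of [2]. We have not consulted its appendices, and claim no novelty for these routine steps.

**Notation and definition.** The indicator of a statement $P$ is $\mathbb I_{[P]}$, and "a.s." means almost surely. The symbol $o(1)$ stands for a quantity that tends to zero as $t\to\infty$ along the trajectory under consideration.

Section II sets up the model, and Section III contains the whole proof. Section IV evaluates the formulas on an example, and Section V closes the paper.

## II. PROBLEM FORMULATION

A set $\mathcal V$ of $n$ agents is partitioned into regular agents $\mathcal V_r$ and stubborn agents $\mathcal V_s$. Agent $i$ has state $x_i(t)\in\mathbb R$ at time $t=0,1,\dots$, and $x(0)$ is an arbitrary fixed vector. Let $W=[w_{ij}]$ be a symmetric nonnegative matrix whose entries sum to one.

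At each time, independently of the past, a pair $\{i,j\}$ of distinct agents is selected with probability $2w_{ij}$, and

$$
x_l(t+1)=\begin{cases}\frac12\big(x_i(t)+x_j(t)\big), & l\in\mathcal V_r\cap\{i,j\},\\ x_l(t), & \text{otherwise.}\end{cases}\tag{1}
$$

The remaining probability $\sum_i w_{ii}$ belongs to self-loops, which change nothing.

The agents are also partitioned into two unknown communities $\mathcal V_1$ and $\mathcal V_2$, and $\mathcal C(i)=k$ means $i\in\mathcal V_k$. Put $\mathcal V_{rk}=\mathcal V_r\cap\mathcal V_k$ and $\mathcal V_{sk}=\mathcal V_s\cap\mathcal V_k$. The sizes of $\mathcal V_k$, $\mathcal V_{rk}$, and $\mathcal V_{sk}$ are $n_k$, $n_{rk}$, and $n_{sk}$. The entries of $W$ equal $w_s$ within a community and $w_d$ across communities. As in [1], the labels $1$ and $2$ matter only up to interchange.

**Problem.** Determine $\mathcal C$, $w_s$, and $w_d$ from a single realization of (1).

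## III. MAIN RESULTS

We first find the limits of the time averages, and then insert them into the algorithm. Assumptions 1–3 together are the hypotheses of [1, Theorem 5].

### A. Model Analysis

**Assumption 1.**
(i) Each community contains a regular agent.
(ii) We have $w_{ij}=w_s$ if $\mathcal C(i)=\mathcal C(j)$ and $w_{ij}=w_d$ otherwise, where $w_s,w_d>0$, $w_s\ne w_d$, and

$$
(n_1^2+n_2^2)\,w_s+2n_1n_2\,w_d=1.\tag{2}
$$

Define the time averages, their community means, and the difference of these means by

$$
s_i(t)=\frac1{t+1}\sum_{\tau=0}^{t}x_i(\tau),\qquad m_k(t)=\frac1{n_k}\sum_{j\in\mathcal V_k}s_j(t),\qquad \Delta(t)=m_1(t)-m_2(t).
$$

The means include the stubborn agents, for which $s_j(t)=x_j(0)$. The first result expresses that a bounded state must have zero drift on average.

**Theorem 1 (Balance).** *Under Assumption 1, a.s., for $k=1,2$ and all $i\in\mathcal V_{rk}$,*

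$$
w_sn_k\big(s_i(t)-m_k(t)\big)+w_dn_{3-k}\big(s_i(t)-m_{3-k}(t)\big)\to0.\tag{3}
$$

*Proof.* By (1), all states stay in $[-c,c]$, where $c=\max_j|x_j(0)|$. A regular agent $i$ moves halfway to agent $j\ne i$ with probability $2w_{ij}$. Hence

$$
\xi(t):=x_i(t+1)-x_i(t)+\sum_{j\in\mathcal V}w_{ij}\big(x_i(t)-x_j(t)\big)
$$

has conditional mean zero given $x(0),\dots,x(t)$. So the $\xi(t)$ are centered and uncorrelated, and $|\xi(t)|\le4c$.

Let $M(t)=\sum_{\tau<t}\xi(\tau)$. Since $\mathbb E\{M(t)^2\}\le16c^2t$, the series $\sum_{p\ge1}(M(p^2)/p^2)^2$ has finite expectation, and therefore $M(p^2)/p^2\to0$ a.s. For $p^2\le t<(p+1)^2$ we have $|M(t)-M(p^2)|\le8cp$, so $M(t)/t\to0$ a.s. By telescoping,

$$
\sum_{j\in\mathcal V}w_{ij}\big(s_i(t)-s_j(t)\big)=\frac{M(t+1)-x_i(t+1)+x_i(0)}{t+1}\to0\quad\text{a.s.}
$$

Grouping the terms on the left by community gives (3). ∎

Everything from here on is a deterministic consequence of (3). To tell the communities apart, their stubborn agents must disagree on average.

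**Assumption 2.** Each community contains a stubborn agent, and the means $y_k=\frac1{n_{sk}}\sum_{j\in\mathcal V_{sk}}x_j(0)$ satisfy $y_1\ne y_2$.

For $k=1,2$, introduce the positive constants

$$
a_k=w_sn_k+w_dn_{3-k},\qquad \lambda_k=\frac{w_dn_{3-k}}{a_k},\qquad \kappa_k=\frac{n_{rk}}{n_{sk}}\lambda_k.
$$

**Theorem 2 (Separation).** *Under Assumptions 1 and 2, on every trajectory satisfying (3),*

$$
\Delta(t)\to\Delta^*:=\frac{y_1-y_2}{1+\kappa_1+\kappa_2}\ne0.
$$

*Moreover, there are constants $\chi_1\ne\chi_2$ such that $s_i(t)\to\chi_k$ for all $i\in\mathcal V_{rk}$.*

*Proof.* We omit the argument $t$. Dividing (3) by $a_k$ gives

$$
s_i=\begin{cases}m_1-\lambda_1\Delta+o(1), & i\in\mathcal V_{r1},\\ m_2+\lambda_2\Delta+o(1), & i\in\mathcal V_{r2}.\end{cases}\tag{4}
$$

The deviations $s_j-m_k$ sum to zero over $\mathcal V_k$, and the stubborn agents contribute $n_{sk}(y_k-m_k)$ to this sum. Thus (4) yields

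$$
y_1=m_1+\kappa_1\Delta+o(1),\qquad y_2=m_2-\kappa_2\Delta+o(1).\tag{5}
$$

Subtracting, we obtain the scalar equation

$$
y_1-y_2=(1+\kappa_1+\kappa_2)\,\Delta+o(1).\tag{6}
$$

Hence $\Delta\to\Delta^*$. By (5), $m_1$ and $m_2$ converge. By (4), the $s_i$ with $i\in\mathcal V_{rk}$ then have a common limit $\chi_k$, and

$$
\chi_1-\chi_2=(1-\lambda_1-\lambda_2)\Delta^*=\Big(\frac{w_sn_1}{a_1}-\frac{w_dn_1}{a_2}\Big)\Delta^*=\frac{n_1n_2(w_s^2-w_d^2)}{a_1a_2}\,\Delta^*\ne0.\qquad∎
$$

### B. Community Detection Algorithm

Theorem 2 separates the regular agents. The stubborn agents are labeled through side information.

**Assumption 3.** For each $i\in\mathcal V_s$, the algorithm is given a regular agent $j_i$ with $\mathcal C(j_i)=\mathcal C(i)$.

The procedure of [1] reads as follows in our notation.

---

**Algorithm 1** (Xing, He, Fang, and Johansson [1])

Start from arbitrary labels and arbitrary real numbers $\hat w_s(0),\hat w_d(0)$. For $t=1,2,\dots$, perform three steps.

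1. *Averaging.* Update the $s_i(t)$, and let $\bar s(t)$ be their mean over $\mathcal V_r$.

2. *Community detection.* Set $\hat{\mathcal C}(i,t)=2-\mathbb I_{[s_i(t)>\bar s(t)]}$ for $i\in\mathcal V_r$, and $\hat{\mathcal C}(i,t)=\hat{\mathcal C}(j_i,t)$ for $i\in\mathcal V_s$. Let $\hat{\mathcal V}_{rk}$ and $\hat{\mathcal V}_{sk}$ be the sets of regular and stubborn agents currently labeled $k$, and put $\hat n_k=|\hat{\mathcal V}_{rk}|+|\hat{\mathcal V}_{sk}|$.

3. *Parameter estimation.* Let $z(t)$ be the mean of $s_i(t)$ over $\hat{\mathcal V}_{r1}$, and compute

$$
\begin{aligned}
\beta_1(t)&=|\hat{\mathcal V}_{s1}|\,z(t)-\sum_{i\in\hat{\mathcal V}_{s1}}x_i(0),\\
\beta_2(t)&=\hat n_2\,z(t)-\sum_{i\in\hat{\mathcal V}_{r2}}s_i(t)-\sum_{i\in\hat{\mathcal V}_{s2}}x_i(0),\\
g(t)&=\beta_1(t)-\frac{\hat n_1^2+\hat n_2^2}{2\hat n_1\hat n_2}\,\beta_2(t),\\
\tilde w_s(t)&=\hat w_s(t-1)-\frac{\operatorname{sgn}g(t)}{t}\Big(g(t)\hat w_s(t-1)+\frac{\beta_2(t)}{2\hat n_1\hat n_2}\Big),\\
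\hat w_s(t)&=\tilde w_s(t)\,\mathbb I_{[|\tilde w_s(t)|<2]}+\tfrac12\,\mathbb I_{[|\tilde w_s(t)|\ge2]},\\
\hat w_d(t)&=\frac{1-(\hat n_1^2+\hat n_2^2)\hat w_s(t)}{2\hat n_1\hat n_2}.
\end{aligned}
$$

---

**Remark 1.** Step 3 is undefined when all regular agents have the same time average. At such times we keep the previous estimates. By Theorem 2 this happens only finitely often a.s., and the proof below works for any other real values assigned at those times.

We can now prove [1, Theorem 5].

**Theorem 3 (Convergence of Algorithm 1).** *Under Assumptions 1–3, the following statements hold a.s.*

*(i) There is a finite time $T$ such that $\hat{\mathcal C}(i,t)=\mathcal C(i)$ for all $i\in\mathcal V$ and all $t\ge T$, up to one fixed interchange of the labels.*

*(ii) $(\hat w_s(t),\hat w_d(t))\to(w_s,w_d)$.*

*Proof.* By Theorem 1, it suffices to consider a trajectory satisfying (3). The assumptions are symmetric in the two communities, so by Theorem 2 we may name them so that $\chi_1>\chi_2$.

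(i) The threshold $\bar s(t)$ tends to $(n_{r1}\chi_1+n_{r2}\chi_2)/(n_{r1}+n_{r2})$, which lies strictly between $\chi_2$ and $\chi_1$. So all regular agents are labeled correctly from some time $T$ on. By Assumption 3, so are all stubborn agents.

(ii) For $t\ge T$ the labels are correct, so $\hat n_k=n_k$ and $\beta_k(t)=n_k\big(z(t)-m_k(t)\big)$ for $k=1,2$. We have

$$
\varepsilon(t):=w_s\,g(t)+\frac{\beta_2(t)}{2n_1n_2}=w_s\beta_1(t)+w_d\beta_2(t)\to0,\tag{7}
$$

where the equality follows from (2), and the limit is (3) averaged over $\mathcal V_{r1}$. By (4), $\beta_2(t)\to n_2(1-\lambda_1)\Delta^*=n_1n_2w_s\Delta^*/a_1$. Hence (7) gives

$$
g(t)\to-\frac{\Delta^*}{2a_1}\ne0.\tag{8}
$$

Put $e(t)=\hat w_s(t)-w_s$. The update in Step 3 becomes

$$
\tilde w_s(t)-w_s=\Big(1-\frac{|g(t)|}{t}\Big)e(t-1)-\frac{\operatorname{sgn}g(t)}{t}\,\varepsilon(t).
$$

The reset to $1/2$ cannot increase the error. Indeed $0<w_s<1$, so $|\tilde w_s(t)|\ge2$ implies $|\tilde w_s(t)-w_s|>1>|\tfrac12-w_s|$.

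Fix $\eta>0$. By (7) and (8), there is $t_0\ge T$ such that $|g(t)|\le t$ and $|\varepsilon(t)|\le\eta|g(t)|$ for all $t>t_0$. For these $t$,

$$
|e(t)|-\eta\le\Big(1-\frac{|g(t)|}{t}\Big)\big(|e(t-1)|-\eta\big).
$$

The factors $1-|g(t)|/t$ lie in $[0,1]$, and their product tends to zero because $\sum_t|g(t)|/t=\infty$ by (8). Iterating gives $\limsup_t|e(t)|\le\eta$. Since $\eta$ is arbitrary, $\hat w_s(t)\to w_s$. Finally, (2) and the formula for $\hat w_d(t)$ give $\hat w_d(t)\to w_d$. ∎

**Remark 2.** The proof also covers the variant in [2, Theorem 2]. There a pair is selected with probability $w_{ij}$, and a regular agent moves a fraction $1-q\in(0,1]$ of the way to its partner. Multiplying the sum in $\xi(t)$ by $1-q$ gives (3) again, so Theorem 2 is unchanged. The normalization (2) becomes $(n_1^2+n_2^2-n)w_s+2n_1n_2w_d=2$. With the corresponding $g(t)$ of [2], equation (7) holds with $n_1n_2$ in place of $2n_1n_2$, and the limit in (8) doubles. The step size $a/t$, with $a>0$, multiplies $|g(t)|$ and $\varepsilon(t)$ by $a$ in the error recursion, and there is no reset.

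## IV. NUMERICAL EXAMPLE

The limits can be computed by hand for the five-agent network of [1], where $n_{r1}=n_{s1}=n_{s2}=1$, $n_{r2}=2$, $w_s=1/20$, and $w_d=7/240$. Take $y_1=1$ and $y_2=0$. Then $\lambda_1=\kappa_1=7/15$, $\lambda_2=7/25$, and $\kappa_2=14/25$, so (4)–(6) give

$$
\Delta^*=\frac{75}{152},\qquad \chi_1=\frac{82}{152},\qquad \chi_2=\frac{63}{152}.
$$

Substituting $\chi_1$ and $\chi_2$ into Step 3 gives $\beta_1(t)\to-70/152$, $\beta_2(t)\to120/152$, and $g(t)\to-200/152$, in agreement with (8). The limiting update vanishes at $120/(12\cdot200)=1/20$, which is $w_s$.

## V. CONCLUSION

We proved the convergence theorem of [1] in full from the balance relation (3) and its scalar consequence (6). Convergence of the states in distribution, and the sample-complexity and rate bounds of [2], are separate results that are neither used nor reproved here. Since randomness enters only through (3), the algorithm is consistent for any other update mechanism whose time averages satisfy that relation.
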